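# A NEARLY OPTIMAL DIMENSION-FREE RATE FOR DUAL SOLUTIONS OF QUASI-MONOTONE VARIATIONAL INEQUALITY PROBLEMS WITH AVOIDABLE ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual (Minty) variational inequality for a uniformly continuous quasi-monotone operator on a real Hilbert space. We assume that it is solvable and that zeros which are not dual solutions can be avoided by small perturbations. This is possible, for example, if the operator is pseudo-monotone or has only countably many such zeros. Given a bound on the norm of a solution, the outputs of a new anchored method converge strongly to the minimum-norm dual solution, without any weak continuity assumption. In the Lipschitz case, the dual gap on bounded sets is $O(\sqrt{\ln N/N})$ after $N$ steps, independently of the dimension. Each step uses one value of the operator and solves an auxiliary fixed point problem, whose cost is not counted. No method with bounded queries, even a randomized one, has a dimension-free rate better than $N^{-1/2}$. We also give an explicit, strongly convergent projection method whose rate in the Lipschitz case is $O(N^{-1/4})$.

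**Keywords.** Dual gap function; Oracle complexity; Quasi-monotone mapping; Strong convergence; Variational inequality problem.

**2020 Mathematics Subject Classification.** 47J20, 65K15, 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and $A:\mathscr H\to\mathscr H$ is an operator. The *variational inequality problem* (VIP) asks for $x^*\in C$ with
$$\langle Ax^*,z-x^*\rangle\ge0,\quad\forall z\in C,\tag{1.1}$$
and its *dual* (DVIP) asks for $x^*\in C$ with
$$\langle Az,z-x^*\rangle\ge0,\quad\forall z\in C.\tag{1.2}$$
Their solution sets are written $S$ and $S_D$. The set $S_D$ is closed and convex, and $S_D\subseteq S$ for continuous $A$. The usual error measure for (1.2) is the *dual gap*
$$G(x)=\sup_{z\in C}\langle Az,x-z\rangle .$$

The basic methods for Lipschitz operators are those of Korpelevich [11] and Tseng [15]. If $A$ is monotone and $C$ is bounded, averaged extragradient iterates satisfy $G=O(1/N)$ after $N$ steps in any dimension [14]. For pseudo-monotone operators, one has weak convergence under sequential weak continuity [4], and an $O(N^{-1/2})$ bound for the residual $\|x-P_C(x-Ax)\|$ [6].

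Without monotonicity, however, the residual does not control $G$. In a variant of an example from [13], take $C=[-1,1]$ and $Ax=\delta+\min\{x^2,1\}$ with $0\le\delta\le1$. This operator is quasi-monotone, and pseudo-monotone if $\delta>0$. The residual at $0$ is $\delta$, although $S_D=\{-1\}$ and $G(0)\ge1$.

This difficulty shapes the quasi-monotone theory. Put
$$Z=\{x\in C:Ax=0\}\setminus S_D .$$
For Lipschitz, sequentially weakly continuous, quasi-monotone $A$ with $S_D\neq\emptyset$, Liu and Yang [13] proved weak convergence to a point of $S$ when $Z$ is finite. Wang, Liu and Yang [17] relaxed the finiteness and obtained strong convergence under a further condition on the iterates. Li and Dong [12] showed that a Mann type Tseng method converges strongly to the minimum-norm point of $S_D$, provided that no weak cluster point of the iterates is a zero of $A$; see also [1]. On the negative side, if one assumes only Lipschitz continuity and $S_D\ne\emptyset$, then making $G$ small can require a number of evaluations exponential in the dimension [2, Proposition 1.15].

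It is therefore natural to ask whether quasi-monotonicity makes (1.2) solvable at a dimension-free rate, and at which rate. We know of no earlier bound of this kind, even for general Lipschitz pseudo-monotone operators.

We answer both questions up to a factor $\sqrt{\ln N}$. Assume that $A$ is quasi-monotone on $\mathscr H$ with modulus of continuity $\omega$, that $S_D\ne\emptyset$, and that $Z$ can be avoided by small perturbations. Given a bound on the norm of a dual solution, our method reaches a dual gap of order $\omega(\sqrt{\ln N/N})$ on bounded sets, and its outputs converge strongly to the minimum-norm point of $S_D$. For methods with bounded queries, the order $\omega(N^{-1/2})$ cannot be beaten in high dimension. These bounds count values of $A$, not arithmetic operations. A second method, which needs only projections, attains the order $\omega(N^{-1/4})$.

Several of our tools are borrowed. Normalized directions are classical in quasi-convex minimization [10]. From online learning we take experts that may abstain [7], product weights [5], the choice of a point by a fixed point argument [16], and a Gaussian change of measure [9]. The new ingredient is an anchoring term that weakens along directions already explored. Together with the existence of a dual solution, it confines $N$ iterates to about $\sqrt N$ effective dimensions.

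Section 2 collects the auxiliary facts. Section 3 presents the algorithms and their analysis. Section 4 gives examples proving the lower bounds, and Section 5 concludes.

## 2. Preliminaries

**Definition 2.1.** The operator $A$ is

(a) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\mathscr H$;

(b) *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\mathscr H$;

(c) *$\omega$-continuous* if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in\mathscr H$.

Here $\omega$ is a *modulus*: a nonzero, continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. Every uniformly continuous operator on $\mathscr H$ has a modulus, and $\omega(t)=Lt$ is the Lipschitz case.

**Lemma 2.1.** [3] *The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$.*

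**Lemma 2.2.** [19] *Let $K$ be closed and convex with diameter at most $2$. Let $\varphi_1,\dots,\varphi_N$ be concave and differentiable on $K$, with $\|\nabla\varphi_k\|\le\frac12$. If $q^1\in K$ and $q^{k+1}=P_K(q^k+\tau\nabla\varphi_k(q^k))$ with $\tau=4/\sqrt N$, then*
$$\sum_{k=1}^N\varphi_k(q^k)\ge\sum_{k=1}^N\varphi_k(q)-\sqrt N,\quad\forall q\in K.$$

*Proof.* Sum the inequalities $\|q^{k+1}-q\|^2\le\|q^k-q\|^2-2\tau(\varphi_k(q)-\varphi_k(q^k))+\tau^2/4$. □

**Lemma 2.3.** *Let $h^1,\dots,h^N$ be vectors of a Hilbert space with span $E$ and $\|h^k\|^2\le2$. Put $M_1=I$, $M_{k+1}=M_k+\langle\cdot,h^k\rangle h^k$ and $\lambda_k=\langle M_k^{-1}h^k,h^k\rangle$. Then, for every vector $h$,*
$$\sum_{k=1}^N\langle M_k^{-1}h^k,h\rangle^2\le3\|h\|^2,\qquad \ln\det(M_{N+1}|_E)\le\sum_{k=1}^N\lambda_k .$$

*Proof.* The Sherman–Morrison formula gives
$$\langle M_k^{-1}h^k,h\rangle^2=(1+\lambda_k)\langle(M_k^{-1}-M_{k+1}^{-1})h,h\rangle .$$
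Use $\lambda_k\le2$ and sum. The determinant equals $\prod_k(1+\lambda_k)$. □

**Lemma 2.4.** *On a Euclidean space, let $M\succeq I$, $\mathbb P=\mathcal N(0,\sigma^2I)$ and $\mathbb Q=\mathcal N(h,\sigma^2M^{-1})$. If $W>0$ is measurable and $\ln W$ is bounded, then*
$$\mathbb E_{\mathbb Q}\ln W\le\ln\mathbb E_{\mathbb P}W+\frac{\|h\|^2}{2\sigma^2}+\frac12\ln\det M .$$

*Proof.* By Jensen's inequality, $\mathbb E_{\mathbb Q}\ln\big(W\frac{d\mathbb P}{d\mathbb Q}\big)\le\ln\mathbb E_{\mathbb P}W$. Moreover,
$$2\,\mathbb E_{\mathbb Q}\ln\tfrac{d\mathbb Q}{d\mathbb P}=\sigma^{-2}\|h\|^2+\ln\det M+\operatorname{tr}(M^{-1}-I),$$
and the trace is nonpositive. □

## 3. Main Results

We work under the following assumptions.

**Condition 3.1.** $S_D\ne\emptyset$. We write $p=P_{S_D}0$.

**Condition 3.2.** $A$ is $\omega$-continuous on $\mathscr H$. The modulus need not be known.

**Condition 3.3.** $A$ is quasi-monotone on $\mathscr H$.

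**Condition 3.4.** Given $y\in C$ and $\eta>0$, we can produce $v\in C\setminus Z$ with $\|v-y\|\le\eta$. We call $v$ an *$\eta$-probe* at $y$.

**Remark 3.1.** Probes are available in the following cases.

(a) If $A$ is pseudo-monotone or has no zero in $C$, then $Z=\emptyset$ and we take $v=y$.

(b) If $Z$ is countable and nonempty, draw $\zeta$ uniformly from a fixed nondegenerate segment in $C$. Put $v=y+\tau(\zeta-y)$, with a small $\tau>0$ chosen before the draw. Then $v\notin Z$ almost surely. If $C\subseteq\mathbb R^n$ has interior points and $Z$ has Lebesgue measure zero, use a ball in place of the segment. The results below then hold with probability one.

(c) If $\mathscr H$ is separable and the zeros of $A$ in $C$ are nowhere dense in $C$, run through a countable dense subset of $\{v\in C:\|v-y\|<\eta\}$ until $Av\ne0$.

In (a) and (b), a probe and its value $Av$ cost one evaluation. In (c), the cost is finite but has no a priori bound.

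Put $U(v)=Av/\|Av\|$ if $Av\ne0$, and $U(v)=0$ otherwise.

### 3.1. Algorithm

For $y\in\mathscr H$, write $\hat y=(y,1)\in\mathscr H\times\mathbb R$, and let $\Pi(y,t)=y$. Consider a probability space carrying a fair coin and an independent centered Gaussian process $X$ on $\mathscr H\times\mathbb R$ with $\mathbb E[X(h)X(h')]=\langle h,h'\rangle$.

The coin and $X$ are never sampled; they are only variables of integration. Each outcome represents an expert with a weight $W_k$, a proposal $q^k$ and an activity level $\psi_k$. On heads the expert is always active. On tails it is active, roughly, on a half-space determined by $X$. The objects $y^k,v^k,g^k,M_k$ below do not depend on the outcome.

**Algorithm 1** (An anchored aggregation method)

**Step 0.** Take $N\ge4$ and $R>0$ with $R\ge2\|p\|$. Replace $C$ by $C/R$ and $A$ by $A(R\,\cdot)$, so that $R=1$. Set $K=\{x\in C:\|x\|\le1\}$,
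$$\eta=\frac1{\sqrt N},\qquad\alpha=\sqrt{\frac{\ln N}N},\qquad\sigma=\frac1{\sqrt{\alpha N}},$$
and $M_1=I$ on $\mathscr H\times\mathbb R$, $W_1=1$, $q^1=P_K0$. Perform Steps 1–3 for $k=1,\dots,N$.

**Step 1.** For $y\in K$, let $\psi_k(y)=1$ on heads, and on tails let
$$\psi_k(y)=P_{[0,1]}\left(\frac{\sigma X(\hat y)-\langle M_k^{-1}\hat y,\hat y\rangle}{\alpha}-2\right).$$
Find $y^k\in K$ such that
$$\mathbb E\big[W_k\,\psi_k(y^k)\,(y^k-q^k)\big]=0.\tag{3.1}$$

**Step 2.** Take an $\eta$-probe $v^k$ at $y^k$, and compute
$$g^k=U(v^k)+\alpha y^k+\Pi M_k^{-1}\hat y^k .$$

**Step 3.** With $\varphi_k(q)=\ln\big(1+\frac1{16}\psi_k(y^k)\langle g^k,y^k-q\rangle\big)$, update
$$W_{k+1}=W_ke^{\varphi_k(q^k)},\qquad q^{k+1}=P_K\big(q^k+4\eta\nabla\varphi_k(q^k)\big),$$
$$M_{k+1}=M_k+\langle\cdot,\hat y^k\rangle\hat y^k .$$

**Output.** $x^N=\frac1N\sum_{k=1}^Ny^k$, multiplied by the original $R$.

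In the proofs we keep the normalization $R=1$ and abbreviate
$$\psi_k=\psi_k(y^k),\quad\lambda_k=\langle M_k^{-1}\hat y^k,\hat y^k\rangle,\quad\Lambda=\sum_{k=1}^N\lambda_k,\quad m_k(z)=\langle U(v^k),v^k-z\rangle .$$
Note that $\eta\le\alpha\le1$, and that $m_k(p)\ge0$ by (1.2).

**Lemma 3.1.** *Under Conditions 3.1 and 3.4, Algorithm 1 is well defined, $2^{-N}\le W_{N+1}\le2^N$, and $\mathbb EW_{N+1}=1$.*

*Proof.* We have $\|g^k\|\le2+\sqrt2<4$. Hence, for $q\in K$, the argument of the logarithm in $\varphi_k$ lies in $[\frac12,\frac32]$, and $\|\nabla\varphi_k(q)\|\le\frac12$. This gives the bounds on the weights.

The point $q^k$ is a continuous function of $(\psi_1,\dots,\psi_{k-1})\in[0,1]^{k-1}$. Its values therefore lie in a compact convex set $K'\subseteq K$. The map
$$y\mapsto\frac{\mathbb E[W_k\psi_k(y)q^k]}{\mathbb E[W_k\psi_k(y)]}$$
sends $K'$ into itself. Its denominator is at least $2^{-k}$, owing to the contribution of heads. It is continuous, because $y\mapsto\psi_k(y)$ is continuous into $L^2$. Schauder's theorem gives a solution of (3.1). Finally,
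$$\mathbb EW_{k+1}=\mathbb EW_k+\tfrac1{16}\big\langle g^k,\mathbb E[W_k\psi_k(y^k-q^k)]\big\rangle=\mathbb EW_k .\qquad\square$$

Solving (3.1) uses no values of $A$. We do not claim that it can be done efficiently.

### 3.2. Convergence analysis

The first lemma is a quantitative form of the perturbation argument in [13] and [12, Lemma 3.3]. Its point is that $\|Av\|$ does not appear in the estimate.

**Lemma 3.2.** *Assume Conditions 3.2 and 3.3. Let $v\in C\setminus Z$ and $z\in C$ satisfy $\langle Az,v-z\rangle>0$. Then $m=\langle U(v),v-z\rangle$ is nonnegative, and*
$$\langle Az,v-z\rangle\le\|Az\|\,m+\|v-z\|\,\omega(m).$$

*Proof.* The hypothesis shows that $v\notin S_D$. Since $v\notin Z$, we have $Av\ne0$. Quasi-monotonicity gives $m\ge0$.

Put $z_s=z+sU(v)$. For $s>m$, we have $\langle Av,z_s-v\rangle>0$, and hence $\langle Az_s,v-z_s\rangle\le0$. By continuity, this also holds for $s=m$. Therefore
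$$\langle Az,v-z\rangle\le m\langle Az,U(v)\rangle+\langle Az-Az_m,v-z_m\rangle .$$
The vector $v-z_m$ is the component of $v-z$ orthogonal to $U(v)$, so its norm is at most $\|v-z\|$. Since $\|z-z_m\|=m$, the result follows. □

**Lemma 3.3.** *In Algorithm 1, let $q\in K$. At every outcome for which $\psi_km_k(q)\ge0$ for all $k$,*
$$16\ln W_{N+1}\ge\sum_{k=1}^N\psi_k\left(\frac{m_k(q)+\lambda_k}2+\alpha\langle y^k,y^k-q\rangle\right)-25\sqrt N .$$

*Proof.* Since $\hat y^k-\hat q=(y^k-q,0)$, we can write
$$\langle g^k,y^k-q\rangle=m_k(q)+\lambda_k+\alpha\langle y^k,y^k-q\rangle+e_k,$$
where $e_k=\langle U(v^k),y^k-v^k\rangle-\langle M_k^{-1}\hat y^k,\hat q\rangle$. Lemma 2.3 and the Cauchy–Schwarz inequality give
$$\sum_k|e_k|\le\sqrt N+\sqrt{6N}\le4\sqrt N .$$

Let $t_k=\frac1{16}\psi_k\alpha\langle y^k,y^k-q\rangle$, so that $|t_k|\le\alpha/8$. By the mean value theorem, for some $\theta_k\in[\frac23,2]$,
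$$16\varphi_k(q)=16\ln(1+t_k)+\theta_k\psi_k\big(m_k(q)+\lambda_k+e_k\big).$$
Using $\ln(1+t_k)\ge t_k-t_k^2$ and the sign hypothesis, we obtain
$$16\varphi_k(q)\ge\psi_k\left(\frac{m_k(q)+\lambda_k}2+\alpha\langle y^k,y^k-q\rangle\right)-2|e_k|-\frac{\alpha^2}4 .$$
Now sum over $k$, note that $\alpha^2N/4\le\sqrt N$, and apply Lemma 2.2 to $\ln W_{N+1}=\sum_k\varphi_k(q^k)$. □

**Theorem 3.1.** *Assume Conditions 3.1–3.4, and fix $R>0$ with $R\ge2\|p\|$. For $N\ge4$, Algorithm 1 uses $N$ probes and returns $x^N\in C$ such that, for every $z\in C$,*
$$\langle Az,x^N-z\rangle\le10^4\rho\,\big(\alpha\|Az\|+\omega(\rho\alpha)\big),\tag{3.2}$$
*where $\rho=R+\|z\|$ and $\alpha=\sqrt{\ln N/N}$. Moreover, $x^N\to p$ strongly as $N\to\infty$.*

*Proof.* The assertions are invariant under the rescaling in Step 0, which replaces $\omega$ by $\omega(R\,\cdot)$. So let $R=1$.

**Claim 1.** *We have $\Lambda\le63\alpha N$ and $\langle x^N,x^N-p\rangle\le31/\sqrt{\ln N}$.*

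On heads, all $\psi_k$ equal $1$, and $W_{N+1}$ is a constant. By Lemma 3.1, this constant is at most $2$. Lemma 3.3 with $q=p$ gives
$$\frac\Lambda2+\alpha\sum_k\langle y^k,y^k-p\rangle\le25\sqrt N+16\ln2\le31\sqrt N .$$
The first assertion follows from $\langle y,y-p\rangle\ge-\frac14$ and $\sqrt N\le\alpha N$. The second follows from $\Lambda\ge0$ and the convexity of $y\mapsto\langle y,y-p\rangle$.

Now fix $z\in C$. We may assume that $\langle Az,x^N-z\rangle>0$. Put
$$a=\frac{Az}{\|Az\|},\qquad h=(a,-\langle a,z\rangle),\qquad\ell(y)=\langle a,y-z\rangle=\langle h,\hat y\rangle .$$
Since $\ell(p)\le0<\ell(x^N)$, we have $|\langle a,z\rangle|\le1$. Thus $\|h\|^2\le2$.

Let $E$ be the span of $\hat y^1,\dots,\hat y^N$. The vector $(\sigma X(\hat y^k))_k$ has the same law as $(\langle\zeta,\hat y^k\rangle)_k$, where $\zeta\in E$ has law $\mathbb P=\mathcal N(0,\sigma^2I)$. On tails, we may therefore regard $\psi_k$ and $W_{N+1}$ as continuous functions of $\zeta$. Lemma 3.1 gives $\mathbb E_{\mathbb P}W_{N+1}\le2$. Define
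$$\mathbb Q=\mathcal N\big(P_Eh,\ \sigma^2(M_{N+1}|_E)^{-1}\big),$$
$$\mathcal G=\big\{\zeta\in E:\ |\langle\zeta,\hat y^k\rangle-\ell(y^k)|\le\lambda_k+\alpha\ \text{ for all }k\big\}.$$

**Claim 2.** *We have $\mathbb Q(\mathcal G)\ge1-2/N$ and $\mathbb E_{\mathbb Q}\ln W_{N+1}\le33\alpha N+\ln2$.*

Under $\mathbb Q$, the variable $\langle\zeta,\hat y^k\rangle-\ell(y^k)$ is a centered Gaussian. Its variance is at most $\sigma^2\lambda_k$, because $M_{N+1}\succeq M_k$. The $k$th condition defining $\mathcal G$ thus fails with probability at most
$$2\exp\left(-\frac{(\lambda_k+\alpha)^2}{2\sigma^2\lambda_k}\right)\le2\exp\left(-\frac{2\alpha}{\sigma^2}\right)=\frac2{N^2}.$$
A union bound proves the first assertion. Lemmas 2.3 and 2.4 give
$$\mathbb E_{\mathbb Q}\ln W_{N+1}\le\ln2+\alpha N+\Lambda/2,$$
and Claim 1 proves the second.

**Claim 3.** *Inequality (3.2) holds.*

Let $\zeta\in\mathcal G$. The definition of $\psi_k$ shows that
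$$\psi_k>0\ \Rightarrow\ \ell(y^k)>\alpha,\qquad\quad\psi_k<1\ \Rightarrow\ \ell(y^k)<2\lambda_k+4\alpha .\tag{3.3}$$
If $\psi_k>0$, then $\ell(v^k)>\alpha-\eta\ge0$, and Lemma 3.2 applies to $v^k$ and $z$. In particular, $\psi_km_k(z)\ge0$ for all $k$.

Put $\Phi(m)=\|Az\|m+2\rho\,\omega(m)$, and note that $\|v^k-z\|\le2\rho$. For every $k$,
$$\langle Az,y^k-z\rangle\le(2\lambda_k+4\alpha)\|Az\|+\Phi\big(\psi_km_k(z)\big).\tag{3.4}$$
Indeed, this follows from (3.3) if $\psi_k<1$, and from Lemma 3.2 if $\psi_k=1$.

It remains to bound $Y=\sum_k\psi_km_k(z)$ for one $\zeta\in\mathcal G$. Let $s=1/(2\rho)$ and $q=(1-s)p+sz$. Since $\|p\|\le\frac12$, we have $q\in K$. Also $m_k(q)\ge s\,m_k(z)$. On $\mathcal G$, Lemma 3.3 and $\langle y^k,y^k-q\rangle\ge-\frac14$ therefore yield
$$\ln W_{N+1}\ge\frac s{32}Y-2\alpha N .$$
Outside $\mathcal G$, we have $\ln W_{N+1}\ge-N\ln2$. Integrating and using Claim 2, we find
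$$\frac s{32}\,\mathbb E_{\mathbb Q}[Y\mathbf 1_{\mathcal G}]\le35\alpha N+3\ln2\le36\alpha N .$$
As $\mathbb Q(\mathcal G)\ge\frac12$, some $\zeta\in\mathcal G$ satisfies $Y/N\le4608\rho\alpha$. Average (3.4) over $k$ at this $\zeta$. Since $\Phi$ is concave and nondecreasing, Claim 1 gives
$$\langle Az,x^N-z\rangle\le130\alpha\|Az\|+\Phi(4608\rho\alpha),$$
which implies (3.2).

**Claim 4.** *The sequence $\{x^N\}$ converges strongly to $p$.*

The sequence lies in $K$. By (3.2), all its weak cluster points belong to $S_D$. Lemma 2.1 then gives $\limsup_N\langle p,p-x^N\rangle\le0$. By Claim 1,
$$\|x^N-p\|^2\le\frac{31}{\sqrt{\ln N}}+\langle p,p-x^N\rangle,$$
so $\|x^N-p\|\to0$. □

### 3.3. An explicit variant

The next method has a slower guarantee, but it stores only a few vectors and needs no bound on $\|p\|$. Its Step 2 is Haugazeau's projection onto two half-spaces, which has a closed form [3].

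**Algorithm 2** (An anchored projection method)

**Step 0.** Set $x=0$ and $j=1$.

**Step 1.** Put $\eta=2^{-j}$ and $y^0=P_Cx$. For $n=1,\dots,2^j$, take an $\eta$-probe $v^{n-1}$ at $y^{n-1}$ and compute
$$y^n=P_C\big(y^{n-1}-\eta U(v^{n-1})\big).$$
As soon as $\|y^n-x\|^2\ge6n\eta^2$, go to Step 2. If this never happens, output $\bar x^j=y^0$, increase $j$ by one, and repeat Step 1.

**Step 2.** With $d=y^n-x$, replace $x$ by the point of least norm in
$$\{q:\ \langle x,q-x\rangle\ge0,\ \ 4\langle d,q-x\rangle\ge\|d\|^2\},$$
and go to Step 1.

**Theorem 3.2.** *Under Conditions 3.1–3.4, Algorithm 2 produces $\bar x^j$ within $(1+3\|p\|^2)4^j$ probes. For $z\in C$, $\rho=1+\|p\|+\|z\|$ and $\beta=2^{-j/2}$,*
$$\langle Az,\bar x^j-z\rangle\le9\rho\big(\beta\|Az\|+\omega(\rho\beta)\big).$$
*Moreover, $\bar x^j\to p$ strongly.*

*Proof.* In one pass through Step 1, let $m_i(q)=\langle U(v^i),v^i-q\rangle$. For $q\in C$, we have $\|y^0-q\|\le\|x-q\|$ and
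$$\|y^{i+1}-q\|^2\le\|y^i-q\|^2-2\eta m_i(q)+3\eta^2 .$$
With $d=y^n-x$, summation gives
$$2\eta\sum_{i<n}m_i(q)\le2\langle d,q-x\rangle-\|d\|^2+3n\eta^2 .\tag{3.5}$$

If Step 2 is reached and $q\in S_D$, then (3.5) gives $4\langle d,q-x\rangle\ge\|d\|^2$. By induction and Lemma 2.1, the set in Step 2 contains $S_D$. Hence $\|x\|\le\|p\|$ at all times. The new point $x^+$ satisfies
$$\|x^+\|^2-\|x\|^2\ge\|x^+-x\|^2\ge\frac{\|d\|^2}{16}\ge\frac38n\eta^2 .$$
So, up to the output of $\bar x^j$, interrupted passes use at most $3\|p\|^24^j$ probes. Completed passes use at most $2^{j+1}\le4^j$.

In the completed pass, $n=1/\eta$ and $\|y^i-x\|\le\sqrt6\,\beta$ for $0\le i\le n$. By (3.5), some $i<n$ satisfies $m_i(z)\le3\rho\beta$. For this $i$, we have $\|v^i-\bar x^j\|\le6\beta$ and $\|v^i-z\|\le3\rho$. Either $\langle Az,v^i-z\rangle\le0$ or Lemma 3.2 applies, and the estimate follows in both cases.

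Finally, $\|\bar x^j\|\le\|p\|+\sqrt6\,\beta$. Every weak cluster point lies in $S_D$ and has norm at most $\|p\|$, so it equals $p$. Weak convergence and this norm bound imply strong convergence. □

**Remark 3.2.** Condition 3.4 concerns the problem rather than the iterates, and it is not implied by the cluster point hypothesis of [12]. Without it, one can run either algorithm with $v=y$. Then either some probe is a zero of $A$ in $C$, and so solves (1.1), or all the conclusions above hold.

## 4. Examples

We now show that the rate in Theorem 3.1 is nearly optimal, and that some condition on the zeros is needed. Let $C$ be the unit ball of $\mathbb R^n$. An *$N$-step method* evaluates $A$ at adaptively chosen points $x^1,\dots,x^N$ and outputs $x^{N+1}$. It may be randomized. We require $\|x^t\|\le B$, where $B$ is arbitrary but independent of $n$.

**Example 4.1.** We add a hidden bump to a smoothed maximum of the kind used in [8]. Let
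$$r=\frac1{8\sqrt N},\qquad\delta=\frac r{2N},\qquad\mu=\frac\delta8 .$$
For orthonormal vectors $b_1,\dots,b_{N+1}$, write $w=b_{N+1}$ and put
$$f_t(x)=\max_{i\le t}\big(\langle b_i,x\rangle-i\delta\big)\quad(t\le N),\qquad f(x)=\max\{f_N(x),\ r\langle w,x\rangle-r\},$$
$$z=-\frac12\Big(w+\frac1{\sqrt N}\sum_{i=1}^Nb_i\Big)\in C .$$
Let $F(x)=\min_y\{f(y)+\|y-x\|^2/(2\mu)\}$, and define $F_t$ from $f_t$ in the same way.

By standard properties of this envelope [3], $F$ is convex, and $\nabla F$ is $1/\mu$-Lipschitz with values in the convex hull of $b_1,\dots,b_N,rw$. In particular, $0<\|\nabla F\|\le1$. Since $f$ and $f_t$ are $1$-Lipschitz, the minimizers lie within $\mu$ of $x$. Thus $\nabla F(x)$ and $\nabla F_t(x)$ are determined by the values of $f$ and $f_t$ on that ball. Define
$$Ax=\tfrac14\omega(2\mu)\nabla F(x)+\tfrac12\omega\big((r-\|x-z\|)_+\big)w .$$

Both summands have modulus $\omega/2$. For the first, use $\omega(t)\ge\omega(2\mu)\min\{t/(2\mu),1\}$, and for the second, use subadditivity. Hence $A$ is $\omega$-continuous, and $\|Ax\|\le\omega(1)$.

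If $\|x-z\|\le2r$, then $f_N(x)\le-2r$, while $r\langle w,x\rangle-r\ge-7r/4$. So $\nabla F(x)=rw$ whenever $\|x-z\|\le r$. Consequently, $Ax$ is a positive multiple of $\nabla F(x)$ at every point. The operator $A$ is therefore pseudo-monotone and has no zeros, and $S_D$ contains the minimizers of $F$ on $C$.

**Theorem 4.1.** *Fix $N$, $B$ and a modulus $\omega$, and let $n$ be sufficiently large. For every $N$-step method, there is an $\omega$-continuous pseudo-monotone operator $A$ on $\mathbb R^n$, with $0<\|Ax\|\le\omega(1)$ for all $x$ and $S_D\ne\emptyset$, such that*
$$G(x^{N+1})\ge\frac1{64}\,\omega\big(N^{-1/2}\big)$$
*with probability at least $\frac12$.*

*Proof.* As in [18], choose the orthonormal vectors of Example 4.1 uniformly at random. Consider the auxiliary run in which the $t$th query is answered by $\frac14\omega(2\mu)\nabla F_t(x^t)$. In this run, $x^t$ depends only on $b_1,\dots,b_{t-1}$ and the method's own randomness. Hence
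$$\mathbb E\langle b_i,x^t\rangle^2\le\frac{B^2}{n-N},\qquad i\ge t .$$
For large $n$, Markov's inequality and a union bound show that, with probability at least $\frac12$,
$$|\langle b_i,x^t\rangle|\le\delta/4,\qquad1\le t\le i\le N+1.\tag{4.1}$$
Fix vectors $b_i$ for which (4.1) has probability at least $\frac12$ over the method's randomness.

Suppose that (4.1) holds, and let $t\le N$. Within distance $\mu$ of $x^t$, the $t$th affine piece of $f$ is at least $-t\delta-3\delta/8$. Every later piece, including the last, is at most $-(t+1)\delta+3\delta/8$. So $f=f_t$ there.

Moreover, $\langle w,x^t-z\rangle\ge\frac14>r$ for $t\le N+1$, so the bump vanishes at every query. By induction, the auxiliary run is the true run on $A$. Finally, $Az=\theta w$ with $\theta\ge\omega(r)/2$. Therefore
$$G(x^{N+1})\ge\langle Az,x^{N+1}-z\rangle\ge\frac{\omega(r)}8\ge\frac1{64}\omega\big(N^{-1/2}\big).\qquad\square$$

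On this class of operators, Theorem 3.1 with $R=2$ gives $G\le c\sqrt{\ln N}\,\omega(N^{-1/2})$ with $N$ evaluations and an absolute constant $c$. In the Lipschitz case, the dimension-free number of evaluations needed for $G\le\varepsilon$ thus lies between the orders $\varepsilon^{-2}$ and $\varepsilon^{-2}\ln(1/\varepsilon)$. For monotone operators, order $\varepsilon^{-1}$ suffices [14].

**Example 4.2.** Let $w$ be a unit vector and
$$Ax=\big(\tfrac14-\|x+\tfrac12w\|\big)_+w .$$
This operator is $1$-Lipschitz and quasi-monotone, and $-w\in S_D$. Run any $N$-step method with all answers equal to zero, and choose $w$ uniformly at random. For large $n$, with probability at least $\frac12$, all $N+1$ points satisfy $|\langle w,x^t\rangle|\le\frac14$. The answers are then correct, and testing with $z=-w/2$ gives $G(x^{N+1})\ge\frac1{16}$. Hence Conditions 3.1–3.3 alone allow no dimension-free rate for such methods.

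## 5. Conclusion

For solvable dual problems with a uniformly continuous quasi-monotone operator and avoidable zeros, we determined the dimension-free rate of the dual gap on bounded sets up to a factor $\sqrt{\ln N}$, counting probes of the operator. Given a bound on the norm of a solution, the same method converges strongly to the minimum-norm dual solution. It needs neither weak continuity nor a hypothesis on the cluster points of its iterates. Two questions remain open: whether the logarithm can be removed, and whether a method with steps as cheap as those of Algorithm 2 can attain the rate of Algorithm 1.
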